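# On the Pooling Layers of Deep Neural Networks: A Sharp Capacity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2016) bounded the Rademacher average (RA) of $\ell_1$-constrained networks of depth $L$ by a quantity that gains a factor $p$ at each pooling layer of size $p$. We show that the correct factor for max-pooling is $\sqrt{p\ln p}$. First, we prove that each layer contributes at most $C\sqrt{p(\ln p+(\ln\ln m)^2)}$, where $m$ is the sample size. This holds at every width, for the rectifier, sigmoid and tanh among other activations. Second, we construct inputs on which every layer of a rectifier network contributes $c\sqrt{p\ln p}$, so the logarithm itself compounds with depth. In high input dimension, the two results determine the worst-case RA up to an absolute constant per layer, for sample sizes from the threshold of nontriviality up to $\exp\exp\sqrt{\ln p}$.

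## 1 Introduction

Margin bounds control the test error of a deep neural network (DNN) through its empirical margin error and the RA of the network class (Koltchinskii and Panchenko 2002). Consider networks with inputs in $[-M,M]^d$, an $L_\phi$-Lipschitz activation, pooling regions of size at most $p$, and incoming weights of $\ell_1$ norm at most $A$ at each unit. The main theorem of Sun et al. (2016) states that
$$R_m(\mathcal F_A^L)\le cM\sqrt{\frac{\ln d}{m}}\,(pL_\phi A)^L. \tag{1}$$
Their proof gives $2p$ per hidden layer in place of $p$. For the rectifier, the factor $A^L$ is forced by scaling. The question is how much of $p^L$ is real.

One line of later work refines the layer-by-layer peeling behind (1). Without pooling, Golowich, Rakhlin, and Shamir (2018) obtained the order $MA^L\sqrt{(L+\ln d)/m}$. Gonon et al. (2024) extended this to max-pooling through the path norm. That norm counts all $p$ inputs of a pooling unit, so their bound still contains $p^{L-1}$ for the present class.

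Another line studies a single maximum of $p$ functions. Foster and Rakhlin (2019) showed that it multiplies the worst-case RA $R$ of a class bounded by $\beta$ by $O(\sqrt p\ln^{3/2+\delta}(\beta/R))$. At the rate $m^{-1/2}$, iterating this costs $\sqrt p\ln^{3/2+\delta}m$ per layer. Sharper bounds hold for maxima of linear functions (see Attias and Kontorovich 2024), but they do not apply above the first layer. Unions of $p$ sets can multiply the VC dimension by $p\ln p$ (Eisenstat and Angluin 2007; Csikós, Mustafa, and Kupavskii 2019), but these results do not control weights or margins.

In this paper, we prove for rectifier networks that
$$R_m(\mathcal F_A^L)\le C^LMA^L\Big[p\big(\ln (2p)+(\ln\ln (3m))^2\big)\Big]^{\frac{L-1}2}\sqrt{\frac{\ln (2d)}{m}},$$
and that $(p\ln p)^{(L-1)/2}$ is necessary. For the upper bound, we carry through the layers an unbiased estimator of each unit that reveals little about the Rademacher signs. For the lower bound, we use polynomial codes to enlarge a shattered set at every layer.

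Several ingredients have earlier sources. Bounding selection bias by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017), and Asadi, Abbe, and Verdú (2018) combined it with chaining. We also use Maurey's sampling (Pisier 1981), the classical median of means, randomized multilevel estimation (Rhee and Glynn 2015), and the interval splitting of the Rademacher–Menshov theorem. Lemma 2 is an information-theoretic analogue of the ellipsoid theorem (Talagrand 2014).

Section 2 fixes notation. Section 3 proves and compares the two bounds, and Section 4 lists what remains open.

## 2 Preliminaries

We use the function classes of Sun et al. (2016), with no restriction on width. Let $\mathcal X=[-M,M]^d$, and let $\mathcal F_A^0$ consist of the $d$ coordinate functions. Define
$$\bar{\mathcal F}_A^l=\Big\{\sum_iw_if_i:\ f_i\in\mathcal F_A^{l-1},\ \sum_i|w_i|\le A\Big\},$$
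$$\mathcal F_A^l=\big\{\varphi(\phi(f_1),\dots,\phi(f_{p_l})):\ f_j\in\bar{\mathcal F}_A^l\big\}\qquad(1\le l<L).$$
The output class is $\mathcal F_A^L=\bar{\mathcal F}_A^L$. In each layer, $\varphi$ is the maximum or the average, and $p_l\le p$. A fully connected layer has $p_l=1$.

The activation $\phi$ is nondecreasing and $L_\phi$-Lipschitz. If $\phi'$ has bounded variation, put $\alpha=\phi'(-\infty)$ and $\mu=d\phi'$. Then
$$\phi(z)=\phi(0)+\alpha z+\int\big(\max\{z,t\}-\max\{0,t\}\big)\,\mu(dt), \tag{2}$$
and we write $V_\phi=|\alpha|+|\mu|(\mathbb R)$. The rectifier, sigmoid and tanh have $V_\phi=1$, $1/2$ and $2$.

**Definition 1.** For i.i.d. inputs $x_1,\dots,x_m$ and an independent uniform $\sigma\in\{\pm1\}^m$,
$$R_m(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\Big|\frac2m\sum_{i=1}^m\sigma_if(x_i)\Big|.$$

The letters $c,C$ denote positive absolute constants, and $I$ denotes mutual information in nats. We use the chain rule, data processing, and the following subadditivity. If $U_1,\dots,U_n$ are independent given $Y$, and $Y'$ is a function of $Y$, then $I(U_1,\dots,U_n;Y\mid Y')\le\sum_iI(U_i;Y\mid Y')$.

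## 3 The Role of Pooling in Deep Neural Networks

Until Section 3.4, we fix the sample and identify functions with vectors in $\mathbb R^m$. Operations and inequalities on vectors are coordinatewise. All random variables take finitely many values. Set
$$D=\ln(2d),\qquad K=2+\lceil\log_4m\rceil,\qquad r=4+\lceil\ln((p+1)(K+1))\rceil.$$
For a random vector $U$, let $\|U\|_r=(\frac1m\sum_i\mathbf E|U_i|^r)^{1/r}$.

### 3.1 Estimation Norm

We first introduce the quantity that replaces RA in the induction over layers.

**Definition 2.** A *selection* is a vector $f=f(\sigma)\in\mathbb R^m$. Its *estimation norm* is
$$N(f)=\inf\Big\{\big\|\mathbf E[X^2\mid\sigma]^{1/2}\big\|_r:\ \mathbf E[X\mid\sigma]=f,\ I(X;\sigma)\le D\Big\}.$$
For $\mathcal F\subset\mathbb R^m$, let $N(\mathcal F)$ be the supremum of $N(f)$ over selections with values in $\mathcal F$.

We need averages over a real number $n>0$ of samples. Draw $\lceil n\rceil$ independent copies from the law of $X$ given $Y$. Keep each with probability $n/\lceil n\rceil$, and divide the sum of the kept copies by $n$. The resulting *$n$-average* $\bar X$ satisfies
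$$\mathbf E[\bar X\mid Y]=\mathbf E[X\mid Y],\qquad \operatorname{Var}(\bar X\mid Y)\le\frac{\mathbf E[X^2\mid Y]}n,\qquad I(\bar X;Y\mid Y')\le nI(X;Y\mid Y') \tag{3}$$
for every function $Y'$ of $Y$. If $n\le1$, then $\mathbf E[\bar X^2\mid Y]=\mathbf E[X^2\mid Y]/n$, and we call the operation *thinning*.

Given random vectors $X_t$ and weights $n_t$, we may add their $n_t$-averages given $\sigma$, drawn independently. The sum $X$ has $\mathbf E[X\mid\sigma]=\sum_t\mathbf E[X_t\mid\sigma]$ and
$$I(X;\sigma)\le\sum_tn_tI(X_t;\sigma),\qquad \operatorname{Var}(X\mid\sigma)\le\sum_t\frac{\mathbf E[X_t^2\mid\sigma]}{n_t}. \tag{4}$$
We call these two sums the *cost* and the *spread* of the pieces $X_t$.

**Lemma 1.** *$N$ is a norm on selections, $N(\operatorname{conv}\mathcal F)=N(\mathcal F)$, and $\mathbf E\sup_{f\in\mathcal F}\langle\sigma,f\rangle\le\sqrt{2Dm}\,N(\mathcal F)$.*

*Proof.* Thinning $X=f$ shows that $N$ is finite. It is homogeneous, and $N(f)\ge\|f\|_r$. If we choose among estimators independently of $\sigma$, their conditional means and second moments are averaged, and the information stays at most $D$. Thus $N^2$ is convex, and $N$ is a norm. Since $\sigma$ takes finitely many values, a selection from $\operatorname{conv}\mathcal F$ is a convex combination of selections from $\mathcal F$. This gives the second claim.

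For fixed $x$, we have $\mathbf E\exp(\theta\langle\sigma,x\rangle-\theta^2\langle x,x\rangle/2)\le1$. The Donsker–Varadhan inequality therefore gives
$$\theta\,\mathbf E\langle\sigma,X\rangle\le I(X;\sigma)+\theta^2\,\mathbf E\langle X,X\rangle/2 .$$
Optimizing $\theta$ and using $r\ge2$ yields $\mathbf E\langle\sigma,f\rangle\le\sqrt{2Dm}\,N(f)$. Apply this to selections that approach the supremum. ∎

The next lemma describes a selection with increasing accuracy. Sampling at each scale separately would bound each term of the sum in (5). We need the same bound for the whole sum.

**Lemma 2.** *Suppose $\mathbf E[X\mid\sigma]=f$, $I(X;\sigma)\le D$ and $\|\mathbf E[X^2\mid\sigma]^{1/2}\|_r\le1$. For every $b\ge1$ there is a sequence $Y_0,Y_1,\dots$, independent of $X$ given $\sigma$, such that $Y_0$ is constant, $Y_k$ determines $Y_{k-1}$, and*
$$\|f-\mathbf E[f\mid Y_k]\|_r\le6b2^{-k},\qquad\sum_k4^{-k}I(Y_k;\sigma)\le\frac{CrD}{b^2}. \tag{5}$$

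*Proof.* Let $\epsilon_k=b2^{-k}$. While $\epsilon_k\ge1$, take $Y_k$ constant, which suffices because $\|f\|_r\le1$.

For later $k$, call $Z$ *admissible* if it is generated from $(\sigma,Y_{k-1})$ with fresh randomness and some function of $(Z,Y_{k-1})$ is within $\epsilon_k$ of $f$ in $\|\cdot\|_r$. For example, $Z=\sigma$ is admissible. Let $\delta_k$ be the infimum of $I(X;Z\mid Y_{k-1})$ over admissible $Z$, and choose $Z$ within $2^{-k}D$ of it. Put
$$g=\mathbf E[X\mid Z,Y_{k-1}]=\mathbf E[f\mid Z,Y_{k-1}],\qquad v=\mathbf E[X^2\mid Z,Y_{k-1}].$$
Conditional expectation is a contraction, so $\|f-g\|_r\le2\epsilon_k$ and $\|v^{1/2}\|_r\le1$.

Draw $2r-1$ groups of $t=\lceil9/\epsilon_k^2\rceil$ independent samples from the law of $X$ given $(Z,Y_{k-1})$. Let $Y_k$ consist of $Y_{k-1}$ and these samples, and discard $Z$. Data processing and subadditivity give
$$\epsilon_k^2\,I(Y_k;\sigma\mid Y_{k-1})\le20r(\delta_k+2^{-k}D). \tag{6}$$

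Condition on $(Z,Y_{k-1})$ and fix a coordinate. A group mean differs from $g$ by more than $2u\sqrt{v/t}$ with probability at most $1/(4u^2)$. The median of the group means does so with probability at most $\binom{2r-1}r(4u^2)^{-r}\le u^{-2r}$. Integrating this tail shows that the median is within $3/\sqrt t\le\epsilon_k$ of $g$ in $\|\cdot\|_r$. Hence a function of $Y_k$ is within $3\epsilon_k$ of $f$, which gives the first part of (5).

Since $3\epsilon_{k+2}\le\epsilon_k$, the variable $Y_{k+2}$ is itself admissible at step $k$. Therefore $\delta_k\le I(X;Y_{k+2})-I(X;Y_{k-1})$, and $\sum_k\delta_k\le3I(X;\sigma)\le3D$. Summing (6) and applying the chain rule proves the second part. ∎

### 3.2 Max-Pooling

We now bound the effect of one pooling unit on the estimation norm.

**Lemma 3.** *Let $f_1,\dots,f_P$ be selections, where $P\le p+1$, and put $\lambda=\sqrt r+\ln K$.*

*(a) For real constants $t_j$ with $\max_jt_j=0$,*
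$$N\big(\max_j(f_j+t_j)\big)\le C\lambda\sqrt P\,\max_jN(f_j).$$

*(b) If $\Psi:\mathbb R^P\to\mathbb R$ is $1$-Lipschitz for the sup norm and $\Psi(0)=0$, then*
$$N(\Psi(f_1,\dots,f_P))\le C\sqrt{PrK}\,\max_jN(f_j).$$

*Proof.* By scaling, assume that each $f_j$ has an estimator $X_j$ as in Lemma 2. For (a), write $g_j=f_j+t_j$ and $\psi=\max_jg_j$. We follow an approximate maximizer through the scales and show that it seldom changes.

**Step 1: descriptions.** Relabel the functions in a uniformly random order, independent of $\sigma$. We condition on this order until Step 6. Apply Lemma 2 to $f_j$ with $b_j=j^{1/4}$, independently over $j$ given $\sigma$, to obtain $Y_{j,k}$. For $0\le k\le K$, set $Y_k=(Y_{j,k})_j$ and
$$F_{j,k}=\mathbf E[g_j\mid Y_{j,k}],\qquad v_{j,k}=\mathbf E[X_j^2\mid Y_{j,k}],\qquad H_k=4^{-k}\sum_jI(Y_{j,k};\sigma).$$
Since $\sum_jb_j^{-2}\le2\sqrt P$, we have
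$$I(Y_k;\sigma)\le4^kH_k,\qquad\sum_kH_k\le CrD\sqrt P. \tag{7}$$
Define the random vector
$$W=\max_{j\le P,\ k\le K}\max\big\{1,\ v_{j,k}^{1/2},\ 2^k|g_j-F_{j,k}|/b_j\big\}.$$
Then $\|W\|_r^r\le1+P(K+1)(1+6^r)$, so $\|W\|_r\le C$ by the choice of $r$.

**Step 2: the leader.** Steps 2 and 3 take place separately in each of the $m$ coordinates. Let $W_k$ be the least power of two that is at least $1$, all $v_{j,k'}^{1/2}$ with $k'\le k$, and all $2^{k'}|F_{j,k'}-F_{j,k'-1}|/b_j$ with $1\le k'\le k$. Then $W_k$ is a function of $Y_k$, is nondecreasing in $k$, and satisfies
$$W_k\le6W,\qquad|F_{j,k'}-F_{j,k}|\le W_{k'}b_j2^{-k}\quad(k\le k'). \tag{8}$$
Put $\rho_{j,k}=W_kb_j2^{-k}$. Call $j$ *beaten* at stage $k$ if
$$F_{l,k}-F_{j,k}>3(\rho_{j,k}+\rho_{l,k})\quad\text{for some }l.$$
The *leader* $J_k$ is the least unbeaten index. It exists, because a maximizer of $F_{j,k}$ is unbeaten, and it is a function of $Y_k$. The definitions give
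$$|\psi|\le\max_j|f_j|\le2WP^{1/4},\qquad|\psi-F_{J_k,k}|\le CWP^{1/4}2^{-k}. \tag{9}$$
Let $\Delta_k=F_{J_k,k}-F_{J_{k-1},k}$. The index $J_k$ is unbeaten at stage $k$, and $J_{k-1}$ is unbeaten at stage $k-1$. Also $|F_{j,k}-F_{j,k-1}|\le\rho_{j,k}$ and $\rho_{j,k-1}\le2\rho_{j,k}$. Hence
$$|\Delta_k|\le7\,\mathbb I_{[J_k\ne J_{k-1}]}\,W_k2^{-k}(b_{J_k}+b_{J_{k-1}}). \tag{10}$$

**Step 3: changes of leader.** Let *level $a$* consist of the indices $j\le P$ with $2^a\le j<2^{a+1}$. Put $\nu_0=0$. For $a\ge1$, let $\nu_a$ count the indices in level $a$ whose value $g_j$ exceeds every value in level $a-1$. Define
$$Z=\sum_{0\le a\le\log_2P}2^{a/2}(1+\nu_a)\ \ge\ \sqrt{P/2}.$$
We claim that, for any family of triples of stages $s<k\le e$ whose intervals $[s,e]$ have disjoint interiors,
$$\sum_{(s,k,e)}\mathbb I_{[J_s\ne J_k]}\,W_e^2\,(b_{J_s}^2+b_{J_k}^2)\le CW^2Z. \tag{11}$$

An *epoch* is a maximal interval of stages $[k_0,k_1]$ on which $W_k$ has a constant value $w$. Within an epoch, the threshold for being beaten halves at each stage, while $F_{l,k}-F_{j,k}$ moves by at most $\rho_{j,k+1}+\rho_{l,k+1}$. So beaten indices stay beaten, and $J_k$ is nondecreasing.

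Call a stage $k$ of the epoch *reliable* if $2^{k_1-k}\ge W/w$. At most $1+\log_2(6W/w)$ stages of the epoch are unreliable. At a reliable stage, comparison with $F_{j,k_1}$ through (8) gives $|g_j-F_{j,k}|\le2\rho_{j,k}$ for all $j$.

Fix $a\ge1$, and let $u$ maximize $g_u$ in level $a-1$. Let $k$ be the first reliable stage of the epoch with $J_k$ in level $a$, if there is one. Then $u$ is beaten at stage $k$, so $g_l-g_u>\rho_{u,k}+\rho_{l,k}$ for some $l$. Take $j$ in level $a$ with $g_j\le g_u$. Since $b_j\le\sqrt2\,b_u$ and $5\sqrt2<8$, every reliable stage $k'\ge k+3$ of the epoch has
$$g_l-g_j>5(\rho_{j,k'}+\rho_{l,k'}).$$
Thus $j$ is beaten at stage $k'$. It follows that the reliable stages of the epoch have at most $3+\nu_a$ distinct leaders in level $a$. This also holds trivially for $a=0$.

Summing over the epochs, whose values $w\le6W$ are distinct powers of two, we obtain
$$\sum_{w}w^2\sum_{j\text{ leads in epoch }w}b_j^2\ \le\ CZ\sum_ww^2\big(1+\log_2(6W/w)\big)\ \le\ CW^2Z.$$
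A nonzero term of (11) lying within one epoch has $J_s<J_k\le J_e$. Each leader of that epoch therefore occurs at most twice among such terms, and the last display bounds their sum. The other terms have $W_s<W_e$, so their values $W_e$ are distinct powers of two. They contribute at most $CW^2\sqrt P$. This proves (11).

**Step 4: a decomposition.** Starting from $[0,K]$, split each interval $Q=[s,e]$ of length at least $2$ into $[s,k]$ and $[k,e]$. Choose $k$ to minimize $H_k$ among the integers in the closed middle third of $Q$. There are at least $(e-s)/4$ such integers, so
$$H_k\le\frac4{e-s}\sum_{s<k'<e}H_{k'}. \tag{12}$$
The splitting does not depend on $\sigma$ or on the coordinate. Let *group $h$* consist of the split intervals with length in $[(3/2)^h,(3/2)^{h+1})$. A child has at most $2/3$ of its parent's length, so intervals in one group have disjoint interiors. There are at most $C\ln K$ groups.

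For each split interval, put
$$\Lambda_Q=(F_{J_k,e}-F_{J_k,k})-(F_{J_s,e}-F_{J_s,k}).$$
With $S[s,e]=F_{J_s,e}-F_{J_s,s}$, this equals $S[s,k]+S[k,e]-S[s,e]$. Hence $\sum_{k=1}^KS[k-1,k]=S[0,K]+\sum_Q\Lambda_Q$. Since $F_{J_k,k}-F_{J_{k-1},k-1}=S[k-1,k]+\Delta_k$, we obtain
$$\psi=(\psi-F_{J_K,K})+F_{J_0,K}+\sum_{k=1}^K\Delta_k+\sum_Q\Lambda_Q. \tag{13}$$

**Step 5: estimating the pieces.** Given stages $k<e$, let $\tilde F_j$ be $t_j$ plus a $(4^k/b_j^2)$-average of $X_j$ given $Y_{j,e}$, drawn independently over $j$. By (3) and (8),
$$\mathbf E[\tilde F_j\mid\sigma,Y_K]=F_{j,e},\qquad\mathbf E[(\tilde F_j-F_{j,k})^2\mid\sigma,Y_K]\le2W_e^2b_j^24^{-k}. \tag{14}$$
Subadditivity, the chain rule, data processing and (3) give
$$4^{-k}I\big(Y_k,(\tilde F_j)_j;\sigma\big)\le H_k+\sum_jb_j^{-2}I(X_j;Y_{j,e}\mid Y_{j,k}). \tag{15}$$
Over intervals $[k,e]$ with disjoint interiors, the last sums total at most $2D\sqrt P$, because $I(X_j;Y_{j,K})\le D$.

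In each $\Lambda_Q$, replace $F_{j,e}$ by $\tilde F_j$. Do the same in $F_{J_0,K}$, using $(k,e)=(0,K)$. This preserves conditional means given $\sigma$, and makes each modified piece a function of $Y_k$ and $(\tilde F_j)_j$. Put $\Theta=\mathbf E[W^2Z\mid\sigma]$, and apply (4) to the pieces of (13) with the following weights.

- The remainder $\psi-F_{J_K,K}$ gets weight $4^{-K}$. Its cost is at most $4^{-K}m\ln2\le D$. Its spread is at most $C\Theta$ by (9).
- The modified $F_{J_0,K}$ gets weight $1$. Its cost is at most $2D\sqrt P$ by (15). Its spread is at most $C\Theta$ by (9) and (14).
- Each $\Delta_k$ gets weight $4^{-k}/\sqrt r$. Their total cost is at most $CD\sqrt{rP}$ by (7). Their total spread is at most $C\sqrt r\,\Theta$ by (10) and (11).
- Each modified $\Lambda_Q$ in group $h$ gets weight $4^{-k}/\lambda_h$, where $k$ is its splitting point and $\lambda_h^2=1+r(2/3)^h$. The group costs at most $C\lambda_hD\sqrt P$ by (7), (12) and (15). Its spread is at most $C\lambda_h\Theta$ by (14) and (11).

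We have $\sum_h\lambda_h\le C\lambda$, and $\psi^2\le C\Theta$ by (9). Thus we obtain $X$ with
$$\mathbf E[X\mid\sigma]=\psi,\qquad I(X;\sigma)\le C\lambda D\sqrt P,\qquad\mathbf E[X^2\mid\sigma]\le C\lambda\,\mathbf E[W^2Z\mid\sigma]. \tag{16}$$

**Step 6: averaging over the order.** Both (16) and $\|W\|_r\le C$ remain true when the order is random. Fix $\sigma$, a coordinate, and the set of functions occupying levels $a-1$ and $a$. Rank these functions by value, breaking ties by their original labels. If $\nu_a\ge t$, the top $t$ all lie in level $a$, which has probability at most $(2/3)^t$. Hence $\mathbf E[Z^2\mid\sigma]^{1/2}\le C\sqrt P$. By Cauchy–Schwarz,
$$\mathbf E[X^2\mid\sigma]\le C\lambda\sqrt P\;\mathbf E[W^4\mid\sigma]^{1/2}.$$
Thinning reduces the information to $D$ and multiplies this second moment by at most $C\lambda\sqrt P$. Since $r\ge4$, we conclude that $N(\psi)\le C\lambda\sqrt P\,\|W\|_r$. This proves (a).

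For (b), repeat Step 1 with $b_j=1$ and $t_j=0$, so that $\sum_kH_k\le CrDP$. Write $F_k=(F_{j,k})_j$. Use the constant piece $\Psi(F_0)$ with weight $1$, the pieces $\Psi(F_k)-\Psi(F_{k-1})$ with weights $4^{-k}$, and the remainder $\Psi(f_1,\dots,f_P)-\Psi(F_K)$ with weight $4^{-K}$. A piece of weight $4^{-k}$ has magnitude at most $3W2^{-k}$. So (4) gives an estimator with information at most $CrDP$ and second moment at most $CK\,\mathbf E[W^2\mid\sigma]$. Thinning finishes the proof. ∎

### 3.3 Upper Bound on the Rademacher Average

The estimation norm is preserved by convex hulls and controlled under pooling, so we can pass it through the whole network.

**Theorem 1.** *For all $m,d,L,p\ge1$ and every distribution on $[-M,M]^d$,*
$$R_m(\mathcal F_A^L)\le2A\sqrt{\frac{2\ln(2d)}m}\Big(M\prod_{l=1}^{L-1}\kappa_l+|\phi(0)|\sum_{k=1}^{L-1}\prod_{l=k+1}^{L-1}\kappa_l\Big),$$
*where, if $\phi'$ has bounded variation,*
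$$\kappa_l=CAV_\phi\sqrt{p_l\big(\ln(2p)+(\ln\ln(3m))^2\big)}.$$
*For an arbitrary Lipschitz $\phi$, the bound holds with $\kappa_l=CAL_\phi\sqrt{p_l\ln(3m)\ln(2p\ln(3m))}$. In both cases, $p_l$ may be replaced by $1$ for an average-pooling layer.*

*Proof.* A selection from $\pm\mathcal F_A^0$ takes at most $2d$ values, so it can serve as its own estimator. Lemma 1 gives $N(\bar{\mathcal F}_A^1)\le AM$. In the same way, the class of constant functions with values in $[-1,1]$ has norm at most $1$.

Let $\mathcal G=\mathcal F_A^l-\phi(0)$, which contains $0$. Then
$$\bar{\mathcal F}_A^{l+1}\subset A\big(\operatorname{conv}\mathcal G-\operatorname{conv}\mathcal G+[-1,1]\,\phi(0)\big),$$
and so $N(\bar{\mathcal F}_A^{l+1})\le2AN(\mathcal G)+A|\phi(0)|$.

For max-pooling, monotonicity gives $\max_j\phi(f_j)=\phi(\max_jf_j)$. Substitute $z=\max_jf_j$ in (2). With $t_+=\max\{0,t\}$, the integrand is
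$$\max\{f_1-t_+,\dots,f_{p_l}-t_+,\ 0+(t-t_+)\}.$$
Lemma 3(a) applies to it and to the term $\alpha z$. Since $N$ is a norm on a finite-dimensional space, integration gives
$$N(\mathcal G)\le CV_\phi\lambda\sqrt{p_l}\,N(\bar{\mathcal F}_A^l).$$
For a general Lipschitz $\phi$, use Lemma 3(b) instead. For average-pooling, treat each $\phi(f_j)-\phi(0)$ separately and use convexity.

Substituting the values of $r$ and $K$, we find in all cases that
$$N(\bar{\mathcal F}_A^{l+1})\le\kappa_lN(\bar{\mathcal F}_A^l)+A|\phi(0)|.$$
Iterate, apply Lemma 1 to the symmetric class $\mathcal F_A^L$, and average over the sample. ∎

### 3.4 Lower Bound on the Rademacher Average

To show that each layer can contribute $\sqrt{p\ln p}$, we need sets whose unions shatter many points and whose membership can be tested from a short message.

**Lemma 4.** *For every sufficiently large $p$, there are positive integers $q,T$ with $2q\le\log_2p$ and $T\le p$, a set $U$ with $|U|\ge cqp\ln p$, maps $h_1,\dots,h_T:U\to[2q]$, and a family $\mathcal S$ of subsets of $U$ with the following properties.*

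*(i) Every subset of $U$ is a union of $p$ members of $\mathcal S$, with repetitions allowed.*

*(ii) For each $S\in\mathcal S$, there are $B_1,\dots,B_T\subset[2q]$ such that the fraction of $\tau$ with $h_\tau(i)\in B_\tau$ equals $1$ for $i\in S$ and is at most $3/4$ for $i\notin S$.*

*Proof.* Let $q$ be the largest power of two with $t:=q^{q/2+1}\le p$. For large $p$, we have $2q\le\log_2p\le Cq\ln q$. Put $\ell=q/4$, and let $\mathcal P$ be the set of polynomials $G(z,y)$ over $\mathbb F_q$ of total degree at most $\ell$. Fix $s=q^2\log_2q/64$ distinct polynomials $\Gamma(z)$ of degree $2$. Note that $|\mathcal P|=q^{\binom{\ell+2}2}\ge4^s$.

Let $U_0$ consist of the pairs $(\Gamma,\rho)$, where $\Gamma$ is one of these quadratics and $\rho(z)$ is a polynomial of degree at most $2\ell$. Thus $|U_0|=st$. Each $G\in\mathcal P$ defines a set of size $s$,
$$S_G=\{(\Gamma,\rho)\in U_0:\ \rho(z)=G(z,\Gamma(z))\}.$$

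For independent uniform $G,G'$, let $u=|S_G\cap S_{G'}|$. This counts how many of the $s$ distinct irreducible polynomials $y-\Gamma(z)$ divide $G-G'$. The multiples of one of them have codimension $2\ell+1$ in $\mathcal P$, and the common multiples of two have codimension $4\ell-2$. Hence $\mathbf Eu=s/t$ and $\Pr(u\ge2)\le s^2q^4/t^2$. Also $u\le\ell$ unless $G=G'$. For large $q$, therefore,
$$\mathbf E[u2^u]\le\frac{2s}t+\frac{\ell2^\ell s^2q^4}{t^2}+s2^{-s}\le\frac{3s}t,\qquad\mathbf E[2^u]\le1+\frac{3s}t.$$

Choose a uniformly random subset $V\subset U_0$, and call $G$ *good* if $S_G\subset V$. Let $Z$ count the good polynomials, and let $Z'$ be the sum of $|S_G\cap S_{G'}|$ over ordered good pairs. With $\zeta=\mathbf EZ=|\mathcal P|2^{-s}$, we have
$$\mathbf EZ^2=\zeta^2\,\mathbf E[2^u],\qquad\mathbf EZ'=\zeta^2\,\mathbf E[u2^u].$$
By the Chebyshev and Markov inequalities, with probability at least $1/2$ both $Z\ge\zeta/2$ and $Z'\le12\zeta^2s/t$.

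For such $V$, two independent uniform good polynomials give an expected intersection of size at most $48s/t$. If we draw $t/64$ of them, the union of their sets has expected size at least
$$\frac{st}{64}-\binom{t/64}2\frac{48s}t\ge\frac{st}{128}.$$
So with probability at least $1/2$, the set $V$ contains a union of $t/64$ sets $S_G$ of size at least $st/128$. Any fixed set of that size lies in $V$ with probability at most $2^{-st/128}$. Thus there are at least $2^{st/128-1}$ distinct unions. By the Sauer–Shelah lemma, a family of VC dimension $k\ge1$ on $n$ points has at most $(en/k)^k$ members. The unions therefore shatter a set $U_1\subset U_0$ of size at least $cst$.

Choose the integer $n\ge0$ with $2^n\le p/t<2^{n+1}$. Let $U=\mathbb F_2^n\times U_1$, and let $\mathcal S$ consist of the sets $\{a\}\times(S_G\cap U_1)$. Then $|U|\ge csp\ge c'qp\ln p$, and (i) holds.

For each $z\in\mathbb F_q$ and each $\mathbb F_2$-linear map $\chi:\mathbb F_2^n\times\mathbb F_q\to\mathbb F_2$, define
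$$h_{z,\chi}(a,\Gamma,\rho)=\big(\Gamma(z),\chi(a,\rho(z))\big)\in\mathbb F_q\times\mathbb F_2.$$
There are $T=2^nq^2\le p$ such maps. For $S=\{a'\}\times(S_G\cap U_1)$, take
$$B_{z,\chi}=\{(y,\chi(a',G(z,y))):\ y\in\mathbb F_q\}.$$
Points of $S$ always land in $B_{z,\chi}$. For a point outside $S$, we have $(a,\rho(z))\ne(a',G(z,\Gamma(z)))$ for at least half of all $z$, since both polynomials have degree at most $q/2$. For each such $z$, half of the maps $\chi$ detect the difference. This proves (ii). ∎

**Theorem 2.** *Suppose $\phi$ is the rectifier, every hidden layer uses max-pooling of size $p\ge2$, and $d\ge p^L$. For every $m$, some distribution on $[-M,M]^d$ satisfies*
$$R_m(\mathcal F_A^L)\ge c^LMA^L\min\Big\{1,\sqrt{\frac{(p\ln p)^{L-1}\ln d}m}\Big\}.$$

*Proof.* Say that a class has an *$(n,\gamma)$-cube* if its restriction to some $n$ inputs contains $[-\gamma,\gamma]^n$. Let $n_1=\lfloor\log_2(d/p^{L-1})\rfloor$. Since $d/p^{L-1}\ge d^{1/L}\ge p$, we have $n_1\ge\lfloor\log_2p\rfloor$ and $n_1\ge(\ln d)/(2L)$. Take $n_1$ points whose $2^{n_1}$ coordinates list all patterns in $\{\pm M\}^{n_1}$. They give $\bar{\mathcal F}_A^1$ an $(n_1,AM)$-cube.

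First let $p$ be large, and use the objects of Lemma 4. Suppose $\bar{\mathcal F}_A^l$ has an $(n,\gamma)$-cube in input dimension $d'$, with $n\ge2q$. Label $2q\lfloor n/(2q)\rfloor$ of its points as $x_{a,\beta}$, where $a\le\lfloor n/(2q)\rfloor$ and $\beta\in[2q]$. In dimension $Td'$, define
$$x'_{a,i}=(x_{a,h_1(i)},\dots,x_{a,h_T(i)}),\qquad i\in U.$$

Choose any sets $S_a\in\mathcal S$, with corresponding sets $B_{a,\tau}$. The cube provides $f_\tau\in\bar{\mathcal F}_A^l$ with
$$f_\tau(x_{a,\beta})=\gamma\big(\mathbb I_{[\beta\in B_{a,\tau}]}-3/4\big).$$
Apply $f_\tau$ to the $\tau$-th block of coordinates and average over $\tau$. By convexity, the result belongs to $\bar{\mathcal F}_A^l$ in dimension $Td'$. By (ii), it equals $\gamma/4$ at $x'_{a,i}$ when $i\in S_a$, and is nonpositive otherwise.

Now rectify and max-pool $p$ such functions. By (i), $\mathcal F_A^l$ contains $\gamma/4$ times the indicator of every subset of the new points. Combine a subset and its complement with weights $\pm A/2$, and take convex combinations. This gives $\bar{\mathcal F}_A^{l+1}$ an $(n',A\gamma/8)$-cube, where
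$$n'=\lfloor n/(2q)\rfloor\,|U|\ge cnp\ln p\ge n.$$

After $L-1$ steps, the dimension is at most $2^{n_1}p^{L-1}\le d$, and we pad with zeros. So $\mathcal F_A^L$ has an $(n,\gamma)$-cube with
$$n\ge(cp\ln p)^{L-1}\frac{\ln d}{2L},\qquad\gamma=8^{1-L}MA^L.$$
For bounded $p$, the same conclusion holds after decreasing $c$. In that case we keep the original points, and at each layer rectify the vertices of the cube and take differences.

Discard points so that $n\le m$, and use the uniform distribution on those that remain. For each such point $x$, the sum $S_x=\sum_i\sigma_i\mathbb I_{[x_i=x]}$ has $\mathbf ES_x^2=m/n$ and $\mathbf ES_x^4\le4(m/n)^2$. Hölder's inequality gives $\mathbf E|S_x|\ge\frac12\sqrt{m/n}$. Hence
$$R_m(\mathcal F_A^L)\ge\frac{2\gamma}m\sum_x\mathbf E|S_x|\ge\gamma\sqrt{n/m}.$$
Absorbing $8^{1-L}$ and $(2L)^{-1/2}$ into $c^L$ proves the theorem. ∎

### 3.5 Discussions

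Consider rectifier networks with max-pooling of size $p\ge2$ in every hidden layer, and let $d\ge p^L$. If
$$(p\ln p)^{L-1}\ln d\ \le\ m\ \le\ \exp\exp\sqrt{\ln p},$$
then Theorems 1 and 2 show that the largest RA over input distributions satisfies
$$c^L\ \le\ \frac{\sup R_m(\mathcal F_A^L)}{MA^L\,(p\ln p)^{(L-1)/2}\sqrt{(\ln d)/m}}\ \le\ C^L.$$
For larger $m$, the bounds differ by at most $O(1+\ln\ln(3m))$ per layer. In the matching range, pooling multiplies the sample size required by the margin bound by $(p\ln p)^{L-1}$, up to a constant per layer, whereas (1) charges $p^{2L}$.

The lower bound also shows that the logarithmic loss cannot be paid just once for the whole network. No bound of the form $MA^L(C\sqrt p)^L\operatorname{poly}(L,\ln m,\ln d)/\sqrt m$ holds. To see this, fix a large $p$, take $d=p^L$ and $m=\lceil(p\ln p)^{L-1}\ln d\rceil$, and let $L$ grow.

The results have two limits. We have not optimized constants, so Theorem 1 improves on (1) when $p$ exceeds a constant multiple of $1+(\ln\ln(3m))^2$, and we claim no numerical gain for very small pooling regions. Also, the class of Sun et al. does not impose weight sharing. Theorem 1 covers networks with shared weights, while Theorem 2 uses wide layers with unshared weights.

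## 4 Conclusion and Future Work

We have shown that a max-pooling layer of size $p$ multiplies the worst-case capacity of an $\ell_1$-constrained DNN by about $\sqrt{p\ln p}$, and that this factor recurs at every layer. Three questions remain. Can the $\ln\ln m$ term be removed? Does the sharp factor hold for all Lipschitz activations? Does weight sharing reduce it?
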